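# The Worst-Case Convergence Exponent of the Farthest-Point Mann Iteration for a Finite Family of Nonexpansive Mappings in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its vector fields and bifunctions vanish, the algorithm of Patel and Shukla becomes a Mann iteration that always uses the mapping moving the current point farthest. We study it for nonexpansive mappings with a common fixed point and step sizes in a compact subinterval of $(0,1)$. On every compact convex subset of a finite dimensional Hadamard manifold, the residual of the $n$th iterate is $O(n^{-\gamma})$ for some $\gamma>0$, uniformly over the mappings. On a ball of radius $R$ in dimension $k\ge3$ and constant curvature $-\kappa\le0$, with at least three mappings, we prove that the best such exponent is $2^{-\Theta(k+k\sqrt\kappa R/\log k)}$. Thus, already in hyperbolic 3-space, the exponent itself decays exponentially with the radius.

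2020 *Mathematics Subject Classification.* 47H09, 47J26, 51M10.

*Key words and phrases.* Hadamard manifolds, Nonexpansive mappings, Last-iterate rates, Self-approaching sequences.

## 1. Introduction

In 1953, Mann [11] introduced his averaging method for finding a fixed point of a mapping $S$. For a nonexpansive self-mapping of a bounded convex subset of a normed space, and step sizes bounded away from $0$ and $1$, Cominetti, Soto and Vaisman [3] proved that the residual of the $n$th iterate is $O(n^{-1/2})$. Foglia and Colao [7] obtained the same bound in complete CAT(0) spaces. For one mapping, therefore, neither dimension nor negative curvature harms the rate.

In 2024, Patel and Shukla [12], extending Zhu et al. [15], considered the problem of finding

$$\eta^\dagger\in\bigcap_{i=1}^m EP(F_i)\cap(G+H)^{-1}(0)\cap\bigcap_{i=1}^m F(S_i)$$

in a bounded closed convex subset $\mathcal E$ of a Hadamard manifold. Here the $F_i$ are equilibrium bifunctions, $G$ and $H$ are monotone vector fields, and the $S_i$ are nonexpansive. Their new step forms one candidate for each $S_i$ and keeps the one farthest from the current point. When $G$, $H$ and all $F_i$ vanish, their algorithm reads

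$$\eta_{n+1}=\exp_{\eta_n}\lambda_n\exp_{\eta_n}^{-1}S_{i_n}(\eta_n),\qquad d(\eta_n,S_{i_n}(\eta_n))=r(\eta_n),\tag{1.1}$$

where $\lambda_n$ is the product of their two relaxation parameters and

$$r(\eta)=\max_{1\le i\le m}d(\eta,S_i(\eta))$$

is the residual.

Their Theorem 3.1 asserts convergence when $\eta\mapsto\exp_\eta(-\nu G(\eta))$ is $(1-\rho)$-Lipschitz for all $\nu>0$, where $0\le\rho\le1$. This includes (1.1), with $\rho=0$. Their argument gives a linear rate if $\rho>0$, but letting $\nu\to0$ shows that $\rho=0$ as soon as $\mathcal E$ has two points. We ask which rate can be added to their theorem.

Fix $\{\lambda_n\}\subset[a,b]\subset(0,1)$. Let $\gamma_m(\mathcal E)$ be the supremum of those $\gamma\ge0$ for which there is a constant $C$ such that

$$r(\eta_n)\le Cn^{-\gamma}\qquad(n\ge1)$$

for every run of (1.1) with $m$ nonexpansive self-mappings of $\mathcal E$ having a common fixed point. The constant may depend on $\mathcal E$, $m$ and $\{\lambda_n\}$ in any way.

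In this paper, we show that $\gamma_m(\mathcal E)>0$ in every finite dimensional Hadamard manifold. For a ball of radius $R$ in dimension $k\ge3$ and constant curvature $-\kappa\le0$, and for $m\ge3$, we prove that

$$c\Big(k+\frac{k\sqrt\kappa R}{\log k}\Big)\le\log_2\frac1{\gamma_m(\mathcal E)}\le C\Big(k+\frac{k\sqrt\kappa R}{\log k}\Big)\tag{1.2}$$

with absolute constants $c,C>0$. In particular, no single positive exponent can be added to the theorem of [12], even for three mappings on balls of $\mathbb H^3$ and with a constant depending on the ball. This concerns the last iterate: the smallest of the first $n$ residuals is always $O(n^{-1/2})$.

Rates for common fixed point methods under error-bound assumptions appear in [9, 10]. We make no such assumption. For Euclidean projections and $\lambda_n=1$, (1.1) is Polyak's subgradient method, for which Zamani and Glineur [14] found the dimension-free last-iterate rate $n^{-1/4}$. In complexity bounds for Lipschitz convex optimization on hyperbolic space, $\sqrt\kappa R$ enters through a multiplicative factor; see [5]. In (1.2) it changes the exponent.

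The closest geometric result is due to Conroy, Daneshvaramoli, Musco, Musco and Spalding-Jamieson [4]. Studying navigable graphs, they proved that the longest *self-approaching sequence* in $\mathbb R^k$ has between $2k$ and $8k$ points. We show that such sequences control the rate of (1.1), and that their maximal length in a ball of $\mathbb H^k$, $k\ge3$, has order $k+kR/\log k$.

Our counterexamples are instances of the algorithm of [12], while our rate guarantees concern its special case (1.1). As usual for worst-case rates, the mappings in the counterexamples depend on the time horizon. We do not determine the order of the exponent for $k=2$ or $m=2$.

## 2. Preliminaries

Throughout, $\Sigma$ is a Hadamard manifold of finite dimension $k$, and $\mathcal E\subset\Sigma$ is compact and geodesically convex, with diameter $D>0$.

**Lemma 2.1** ([1]). *For $\eta,\varsigma,y\in\Sigma$ and $0\le\lambda\le1$,*

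$$d^2(\exp_\eta\lambda\exp_\eta^{-1}\varsigma,y)\le(1-\lambda)d^2(\eta,y)+\lambda d^2(\varsigma,y)-\lambda(1-\lambda)d^2(\eta,\varsigma).$$

We borrow the following name from [4], and use strict inequalities.

**Definition 2.2.** A sequence $y_0,\dots,y_L$ is *self-approaching* if

$$d(y_i,y_{l+1})<d(y_i,y_l)\qquad(0\le i<l<L).$$

The supremum of $L$ over such sequences in $\mathcal E$ is denoted by $L(\mathcal E)$.

Note that $y_0,\dots,y_{L-1}$ are distinct. The next proof is a thin-cone argument; compare [13, Theorem 38].

**Lemma 2.3.** $L(\mathcal E)<\infty$.

*Proof.* By compactness there is $B$ such that, for every $o\in\mathcal E$, the map $\exp_o$ is $B$-Lipschitz on the ball of radius $D$ in $T_o\Sigma$. Partition the unit sphere of $\mathbb R^k$ into finitely many cells of diameter at most $1/(2B)$.

Given a self-approaching sequence, put $o=y_{L-1}$ and $\varrho_i=d(o,y_i)$. Suppose that $i<l<L-1$ and that the directions from $o$ to $y_i$ and $y_l$ lie in the same cell. Then

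$$\varrho_i<d(y_i,y_l)\le|\varrho_i-\varrho_l|+\tfrac12\min(\varrho_i,\varrho_l).$$

This forces $\varrho_l>\frac32\varrho_i$ and $d(y_i,y_l)\le\varrho_l-\frac12\varrho_i$. A third index $j$ in that cell, with $l<j<L-1$, would give

$$d(y_i,y_j)\ge\varrho_j-\varrho_i>\tfrac32\varrho_l-\varrho_i>d(y_i,y_l),$$

which is impossible. Hence $L-1$ is at most twice the number of cells. □

In constant curvature $-\kappa$, rescaling preserves $\gamma_m(\mathcal E)$, $L(\mathcal E)$ and $\sqrt\kappa R$. In all proofs and examples we therefore take $\kappa\in\{0,1\}$. Then $\Sigma$ is either $\mathbb R^k$ with its inner product, or the hyperboloid $\mathbb H^k\subset\mathbb R^{k+1}$ with the Lorentz product. In both cases

$$\phi(x,y)=\langle x-y,x-y\rangle$$

is an increasing function of $d(x,y)$. For $\kappa=1$ it equals $2\cosh d(x,y)-2$. In the hyperboloid, upper half-space and Poincaré ball models [2], it is then given respectively by

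$$-2-2\langle x,y\rangle,\qquad\frac{|x-y|^2}{x_ky_k},\qquad\frac{4|x-y|^2}{(1-|x|^2)(1-|y|^2)}.\tag{2.1}$$

The Euclidean Ptolemy inequality thus gives, for both curvatures,

$$\sqrt{\phi(x,y)\phi(z,w)}\le\sqrt{\phi(x,z)\phi(y,w)}+\sqrt{\phi(x,w)\phi(y,z)}.\tag{2.2}$$

Let $\mathcal E$ be a ball with centre $p$, and let $M$ be a totally geodesic hyperplane through $p$. Write points of $\Sigma$ as $(z,s)$, where $z\in M$ is the nearest point and $s$ is the signed distance to $M$. The metric is $\cosh^2(\kappa s)\,g_M+\mathrm ds^2$. The projection $(z,s)\mapsto z$ maps a geodesic segment into the segment joining the projected endpoints. Indeed, on the hyperboloid it deletes one coordinate and normalizes.

For a smooth regular curve $\Lambda$ in $M$, put

$$h_u(z)=\partial_u\phi(\Lambda(u),z),\qquad z\in M.$$

This function is affine if $\kappa=0$ and is the restriction of a linear form if $\kappa=1$. Hence $\nabla^2h_u=\kappa h_u\,g_M$. Its zero set is the hyperplane of $M$ normal to the curve at $\Lambda(u)$.

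**Definition 2.4.** A *track of order* $N\ge1$ is a smooth regular curve $\Lambda:[0,N+2]\to M\cap\mathcal E$ such that

- (T1) $h_u(p)<0$ for all $u$;
- (T2) $h_u(\Lambda(t))<0$ whenever $t\le u-\frac12$ or $u<t\le u+2$.

Thus a track approaches the centre, its near future, and all of its past except the most recent part.

## 3. Main Results

In the sequel, $\{\lambda_n\}\subset[a,b]\subset(0,1)$, and ties in (1.1) are broken arbitrarily.

**Theorem 3.1.** *Suppose $S_1,\dots,S_m:\mathcal E\to\mathcal E$ are nonexpansive and have a common fixed point. Then every sequence generated by (1.1) satisfies*

$$r(\eta_n)\le\frac{6D}{1-b}\,\big(a(n+1)\big)^{-2^{-L(\mathcal E)}}.$$

*In particular, $\gamma_m(\mathcal E)\ge2^{-L(\mathcal E)}>0$.*

*Proof.* Put $\hat r=(1-b)r/(2D)<1$ and $\hat r_t=\hat r(\eta_t)$. For $y\in\mathcal E$ we have $d(S_i(\eta),y)\le d(\eta,y)+r(y)$, so $d^2(S_i(\eta),y)\le d^2(\eta,y)+2Dr(y)$. Lemma 2.1 gives

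$$d^2(\eta_{t+1},y)\le d^2(\eta_t,y)+\frac{4D^2\lambda_t}{1-b}\big(\hat r(y)-\hat r_t^2\big).\tag{3.1}$$

Taking for $y$ a common fixed point $p$ and summing, we get

$$\min_{t\le n}\hat r_t\le(a(n+1))^{-1/2}.\tag{3.2}$$

Also $\hat r_{t+1}\le3\hat r_t$, because $r$ is 2-Lipschitz and $d(\eta_t,\eta_{t+1})\le r(\eta_t)$.

Assume $\hat r_n>0$. Put $t_0=n$, and let $t_{j+1}$ be the largest $t<t_j$ with $\hat r_t<\hat r_{t_j}^2$. Let $t_J$ be the last time so obtained. By maximality, $\hat r_t\ge\hat r_{t_j}^2$ for $t_{j+1}<t\le t_j$. In particular $\hat r_{t_{j+1}}\ge\hat r_{t_j}^2/3$. By induction,

$$\hat r_{t_j}/3\ge(\hat r_n/3)^{2^j},\qquad\hat r_t\ge\hat r_{t_j}\quad(t_j\le t\le n).$$

By (3.1), each step at a time $t\in[t_j,n]$ strictly decreases the distance to $p$ and to every $\eta_{t_i}$ with $i>j$. Hence

$$p,\ \eta_{t_J},\ \dots,\ \eta_{t_0},\ \eta_{n+1}$$

is self-approaching, and $J+2\le L(\mathcal E)$. Since the selection stopped at $J$,

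$$\min_{t\le n}\hat r_t\ge\hat r_{t_J}^2\ge(\hat r_n/3)^{2^{L(\mathcal E)-1}}.$$

Comparison with (3.2) completes the proof. □

**Theorem 3.2.** *Suppose $\mathcal E$ is a ball of radius $R$ in dimension $k\ge2$ and constant curvature $-\kappa\le0$. Then*

$$L(\mathcal E)\le C\Big(k+\frac{k\sqrt\kappa R}{\log k}\Big)$$

*with an absolute constant $C$.*

The Euclidean case, and the use of nearly orthogonal successive differences, are due to [4]. Step 2 below treats that case together with small hyperbolic scales. The factor $1/\log k$ comes from Step 3.

*Proof.* All constants in this proof are absolute. Let $y_0,\dots,y_L$ be self-approaching. For $1\le l<L$ and $i<l$, write

$$\phi_{il}=\phi(y_i,y_l),\qquad\delta_l=\sqrt{\phi(y_l,y_{l+1})}>0,\qquad\Delta_{il}=\phi_{il}-\phi_{i,l+1}>0.$$

Applying (2.2) to $y_0,y_i,y_l,y_{l+1}$ gives $\delta_l\sqrt{\phi_{0i}}\le2\sqrt{\phi_{il}\phi_{0i}}$. Therefore

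$$\tfrac12\delta_l\le\sqrt{\phi_{il}}\le\delta_i\quad(1\le i<l<L),\qquad\sum_{l>i}\Delta_{il}\le\delta_i^2.\tag{3.3}$$

Define the *level* of $l$ as $\beta_l=\lfloor\log_2\min_{1\le i\le l}\delta_i\rfloor$. Levels are nonincreasing, and $2^{\beta_l}\le\delta_l<2^{\beta_l+2}$ by (3.3).

*Step 1. If $I\subset\{1,\dots,L-1\}$ satisfies*

$$\sum_{l\in I,\ l>i}\frac{\Delta_{il}^2}{\delta_i^2\delta_l^2}\le C_0\qquad\text{for all }i\in I\cup(I+1),\tag{3.4}$$

*then $|I|\le2(1+3C_0)(k+1)$.*

Let $I'$ be the larger parity class of $I$. Let $\Gamma$ be the Gram matrix, for $\langle\cdot,\cdot\rangle$, of the vectors $(y_{l+1}-y_l)/\delta_l$ with $l\in I'$. It is real symmetric, has unit diagonal, and has rank at most $k+1$. For $i<l$ in $I'$, polarization gives

$$\Gamma_{il}=\frac{\Delta_{i+1,l}-\Delta_{il}}{2\delta_i\delta_l}.$$

Since $\delta_{i+1}\le2\delta_i$, (3.4) implies $\operatorname{tr}\Gamma^2\le(1+3C_0)|I'|$. The claim follows from $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}\Gamma\cdot\operatorname{tr}\Gamma^2$.

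*Step 2. Let $I=\{1,\dots,L-1\}$ if $\kappa=0$, and $I=\{l:\beta_l\le-2\}$ if $\kappa=1$. Then $|I|\le Ck$.*

Move $y_L$ to the origin, or to $(1,0,\dots,0)$, respectively. Let $v_l\in\mathbb R^k$ be $y_l$, or its spatial part, respectively. For $l\in I$ we have $\phi_{lL}\le\delta_l^2$ and $\kappa\delta_l^2\le1$. Thus $|v_l|^2=\phi_{lL}(1+\kappa\phi_{lL}/4)\le2\delta_l^2$. For $i<l$ in $I$,

$$0\le\sum_{j\ge l}\Delta_{ij}=\phi_{il}-\phi_{iL}=\big(1+\tfrac\kappa2\phi_{iL}\big)\phi_{lL}-2v_i\cdot v_l\le2\delta_l^2-2v_i\cdot v_l.\tag{3.5}$$

For each level $\beta$ occurring in $I$, put $w_\beta=2^{-\beta}v_l$, where $l$ is the first index of that level. The preceding bounds give

$$w_\beta\cdot w_{\beta'}\le32\cdot2^{-|\beta-\beta'|}.$$

Hence $|\sum x_\beta w_\beta|^2\le96\sum x_\beta^2$ when all $x_\beta\ge0$. Splitting into positive and negative parts gives the same bound, with $192$, for all real coefficients. By duality,

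$$\sum_\beta(v\cdot w_\beta)^2\le192|v|^2\qquad(v\in\mathbb R^k).\tag{3.6}$$

Fix $i\in I$ and consider $\sum_{l>i}\Delta_{il}^2/\delta_l^2$. By (3.3), the indices of level $\beta_i$ contribute at most $16\delta_i^2$. By (3.5), those of a level $\beta<\beta_i$ contribute at most $(32\cdot2^\beta+2|v_i\cdot w_\beta|)^2$. By (3.6), the total is at most $C\delta_i^2$. Step 1 now applies.

*Step 3. Let $\kappa=1$, and let $W$ be an interval of indices whose levels lie among $g\ge1$ consecutive integers. Then $|W|\le C(k+K^9)$, where $K=4^{g+2}$.*

Condition (3.4) is unchanged when $\phi$ is multiplied by a positive constant. By (3.3), we may therefore normalize so that

$$1\le\phi_{il}\le K,\qquad\delta_l\ge1\qquad(i,l\in W,\ i\ne l).$$

Regard the symmetric matrix $(\phi_{il})$ as a bilinear form $\phi$ on $\mathbb R^W$. By the first formula in (2.1), it has at most one positive eigenvalue. Consequently, whenever $\phi(\nu,\nu)>0$, the form

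$$P_\nu(x,x')=\frac{\phi(x,\nu)\phi(x',\nu)}{\phi(\nu,\nu)}-\phi(x,x')$$

is positive semidefinite.

Put $\epsilon=K^{-2}$. Cut $W$ into consecutive blocks $W_1,\dots,W_h$ of $K^6+1$ indices each, and a shorter remainder. We may assume $h\ge2K^3$, since otherwise $|W|\le CK^9$.

Let $e$ be the last index of $W_j$. By the pigeonhole principle, there are $K^3$ other indices $i\in W_j$ whose values $\phi_{ie}$ lie in one interval $[\theta,\theta+\epsilon]$, with $1\le\theta\le K$. Let $\nu_j$ be the uniform probability vector on these indices, and put $q_j=\phi(\nu_j,\nu_j)$.

Since $\phi_{il}$ decreases in $l>i$, we have $q_j\ge(1-K^{-3})\theta\ge\theta-\epsilon$. For the same reason, $\phi(\nu_j,\nu_{j'})\le\theta+\epsilon$ for $j'>j$. Together with $P_{\nu_j}\ge0$, this gives

$$\tfrac12\le q_j\le K,\qquad\sqrt{q_jq_{j'}}\le\phi(\nu_j,\nu_{j'})\le q_j+2\epsilon\quad(j'>j).\tag{3.7}$$

In particular, $q_{j'}\le q_j+5\epsilon$. The numbers $q_{j-1}-q_{j+1}+5\epsilon$, for $1<j<h$, are thus nonnegative. Their sum is at most $2K+5\epsilon h\le6\epsilon h$.

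Call $j$ *good* if its number is at most $24\epsilon$ and the level is constant on $W_{j-1}\cup W_j$. The first requirement fails at most $h/4$ times, and the second at most $2g\le h/8$ times. So at least $h/2$ values of $j$ are good.

For a good $j$, put $\nu=\nu_{j-1}$ and $w=\nu_{j-1}-\nu_{j+1}$. By (3.7), both $|\phi(w,\nu)|$ and $|\phi(w,w)|$ are at most $C\epsilon$. Hence $P_\nu(w,w)\le C\epsilon$. Every coordinate vector $\mathbf e_i$ satisfies $P_\nu(\mathbf e_i,\mathbf e_i)\le2K^2$. The Cauchy–Schwarz inequality for $P_\nu$ gives

$$|\phi(\mathbf e_i,w)|\le CK\sqrt\epsilon+CK\epsilon\le C.$$

Now let $l\in W_j$ and $i\in W$, with $i<l$. If $i$ precedes $W_{j-1}$, monotonicity gives $\Delta_{il}\le\phi(\mathbf e_i,w)\le C\delta_l^2$. Otherwise $i$ and $l$ have the same level, and $\Delta_{il}\le\delta_i^2\le16\delta_l^2$.

By the last inequality of (3.3), the union of the good blocks satisfies (3.4). It contains at least a quarter of $W$, so $|W|\le Ck$ by Step 1.

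*Step 4.* For $\kappa=0$, Step 2 proves the theorem. For $\kappa=1$ we have $\delta_l\le2\sinh R\le e^R$, so the levels not covered by Step 2 lie among at most $2R+2$ consecutive integers. Take $g=\lceil(\log_2k)/18\rceil$, for which $K^9\le Ck$. The remaining indices split into at most $3+2R/g$ intervals to which Step 3 applies. This completes the proof. □

The next theorem gives the obstruction. The iterates will follow a track while oscillating across $M$. Motion at speed $\mu$ permits an oscillation of size about $\sqrt\mu$. That oscillation prevents the selection of a second mapping, which can then take over at speed about $\sqrt\mu$. Each unit of the track therefore takes a square root of the residual.

**Theorem 3.3.** *Suppose $\mathcal E$ is a ball with centre $p$ in $\mathbb R^k$ or $\mathbb H^k$, $k\ge3$, and contains a track $\Lambda$ of order $N$. Then there is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are three nonexpansive self-mappings of $\mathcal E$ fixing $p$ such that every run of (1.1) from $\Lambda(3/2)$ has an index $n$ with*

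$$n\ge c/\varepsilon\qquad\text{and}\qquad r(\eta_n)\ge c\,\varepsilon^{2^{-N}}.$$

*In particular, $\gamma_m(\mathcal E)\le2^{-N}$ for all $m\ge3$.*

Step 2 below is related to the theorem of Durand-Cartagena and Lemenant [6], who realize smooth strongly self-contracted curves as convex gradient trajectories using an exponential change of speed.

*Proof.* We choose parameters $\varrho,\theta,Q,\sigma$ in this order, and then let $\varepsilon\to0$. Constants may now depend on the track.

*Step 1. A tube.* By (T2), $\Lambda$ is injective. For small $\varrho$, the normal discs

$$\{\exp_{\Lambda(t)}v:\ v\in T_{\Lambda(t)}M,\ v\perp\Lambda'(t),\ |v|\le\varrho\}$$

form a tube $U$ on which $\tau(z)=t$ and $\pi(z)=|v|^2$ are smooth, with $\nabla\tau\ne0$. We have $h_{\tau(z)}(z)=0$, so $p\notin U$ by (T1). Moreover, $\nabla\pi(z)=-2\exp_z^{-1}\Lambda(\tau(z))$ is tangent to the disc through $z$. Hence $\nabla\pi\perp\nabla\tau$.

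At $z=\Lambda(u)$ we have $\partial_uh_u(z)=2|\Lambda'(u)|^2>0$. For small $\varrho$, this derivative stays positive for all $z\in U$ and all $u$ in a fixed neighbourhood of $\tau(z)$. Outside that neighbourhood we use (T2) and compactness. After decreasing $\varrho$, we obtain

$$h_u(z)<0\quad\text{for }z\in U\text{ with }\tau(z)\le u-\tfrac12\text{ or }u<\tau(z)\le u+2.\tag{3.8}$$

For $1\le j\le N$, set

$$U_j=\{z\in U:j-\tfrac14\le\tau(z)\le j+\tfrac54\},\qquad Z_j=\{p\}\cup\{z\in U:\tau(z)\le j-\tfrac34\}.$$

Sets $U_j$ with indices of equal parity are disjoint, and $U_i\subset Z_j$ for $j\ge i+2$. Also set

$$V=\{z\in U:\tfrac32\le\tau(z)\le N+1,\ \pi(z)\le\varrho^2/2\}.$$

Let $0<\theta\le1/4$. Consider a sufficiently short geodesic step, of length $\ell$, from $z\in V$ to a point $z^+$, making an angle at most $2\theta$ with $\nabla\tau(z)$. Taylor's formula gives

$$c_1\ell\le\tau(z^+)-\tau(z)\le C_1\ell,\qquad|\pi(z^+)-\pi(z)|\le C_1\theta\ell,\tag{3.9}$$

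where $c_1,C_1>0$ depend only on the tube. Fix $\theta$ so that $C_1\theta N/c_1\le\varrho^2/2$.

*Step 2. Convex functions.* We construct convex $C^2$ functions $f_j\ge0$ on $M$ such that

- (a) $f_j$, and hence $\nabla f_j$, vanishes on $Z_j$;
- (b) on $U_j$, the vector $-\nabla f_j$ is nonzero and makes an angle less than $\theta$ with $\nabla\tau$;
- (c) $\nabla^2f_j$ is positive definite on $U_j$.

Start with

$$f_j(z)=\int_{j-1/4}^{j+3/2}e^{-Qu}\,(h_u(z))_+^3\,du.$$

Then $\nabla^2f_j\ge3\kappa f_j\,g_M$, and (a) follows from (T1) and (3.8).

Let $z\in U_j$ and $t=\tau(z)$. By (3.8), only $u\ge t$ contributes to $\nabla f_j(z)$. Differentiating $h_{\tau(z)}(z)=0$ gives $\nabla h_t(z)=-\alpha\nabla\tau(z)$, where $\alpha=\partial_uh_u(z)|_{u=t}>0$. Thus, for $x\ge0$,

$$(h_{t+x}(z))_+^2\,\nabla h_{t+x}(z)=-\alpha^3x^2\nabla\tau(z)+O(x^3).$$

The integral extends at least $1/4$ beyond $t$. Uniformly on $U_j$, we get

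$$-\nabla f_j(z)=6Q^{-3}e^{-Qt}\big(\alpha^3\nabla\tau(z)+O(1/Q)\big).$$

This proves (b) for large $Q$. In particular $f_j>0$ on $U_j$, which gives (c) when $\kappa=1$.

Suppose $\kappa=0$. For $z\in U_j$, the compact set $Z_j$ lies in the open half-space $\{h_{\tau(z)}<0\}$, whose boundary contains $z$. Hence some closed ball, with centre $x_0$ and radius $R_0$, contains $Z_j$ but not $z$. The convex function $(|x-x_0|^2-R_0^2)_+^3$ vanishes on $Z_j$ and has positive definite Hessian near $z$. Adding to $f_j$ a small multiple of a finite sum of such functions gives (c), and preserves (a) and (b).

*Step 3. The mappings.* Choose smooth $\chi_j:M\to[0,1]$, supported in $U_j$ and equal to $1$ where $j\le\tau\le j+1$ and $\pi\le\varrho^2/2$. Define

$$\mu_1=\varepsilon,\qquad\zeta_j=\sigma\sqrt{\mu_j},\qquad\mu_{j+1}=\sigma\zeta_j\qquad(1\le j\le N).$$

Then $\zeta_j$ is a constant multiple of $\varepsilon^{2^{-j}}$. As $\varepsilon\to0$, all $\mu_j$ and all ratios $\mu_j/\mu_{j+1}$ tend to zero. For $q=1,2$, put

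$$\Psi_q=\sum_{j\equiv q}\mu_jf_j,\qquad A_q=\sum_{j\equiv q}\zeta_j\chi_j,$$

where $1\le j\le N$ and congruences are modulo $2$.

Let $\Phi_q$ be the time-one map of the flow of $-\nabla\Psi_q$ on $M$. By convexity, this flow is nonexpansive, and its speed is nonincreasing along each trajectory. It fixes $p$, so it exists for all positive times. Define

$$S_q(z,s)=(\Phi_q(z),A_q(z))\quad(q=1,2),\qquad S_3(z,s)=(z,-s).$$

All three mappings fix $p$, and $S_3$ is an isometry.

A variation field $Y$ of the flow satisfies $(|Y|^2)'=-2\nabla^2\Psi_q(Y,Y)$. For small $\varepsilon$, trajectories starting in $U_j$ remain, up to time one, in a fixed neighbourhood on which $\nabla^2f_j\ge c_2g_M$, with $c_2>0$. Hence $\|\mathrm d\Phi_q\|\le e^{-c_2\mu_j}$ on $U_j$ for $j\equiv q$. At points over $U_j$, therefore,

$$\|\mathrm dS_q\|^2\le\cosh^2(\kappa A_q)\|\mathrm d\Phi_q\|^2+|\nabla A_q|^2\le e^{(\sigma^2-2c_2)\mu_j}+C\sigma^2\mu_j\le1$$

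if $\sigma$ is small. Over the complement of these sets, $A_q$ vanishes locally and $\|\mathrm dS_q\|\le\|\mathrm d\Phi_q\|\le1$. Thus $S_q$ is nonexpansive on $\Sigma$. Since it fixes $p$, it maps $\mathcal E$ into itself.

*Step 4. The selection rule.* Let $z\in V$. Choose $j\in\{1,\dots,N\}$ with $j\le\tau(z)\le j+1$. The mapping with the parity of $j$ moves $(z,s)$ by at least $|s-\zeta_j|$, while $S_3$ moves it by $2|s|$. Hence

$$r(z,s)\ge\max\{2|s|,|s-\zeta_j|\}\ge|s|+\zeta_j/3.\tag{3.10}$$

Suppose $q\in\{1,2\}$ and $z$ lies in no $U_i$ with $i\equiv q$. Then $A_q(z)=0$. Also $\nabla f_i(z)=0$ for $i\ge j+2$. So $S_q$ moves $(z,s)$ by at most

$$|s|+|\nabla\Psi_q(z)|\le|s|+C\mu_{j+1}=|s|+C\sigma\zeta_j,$$

with $C$ independent of $\sigma$. We require $C\sigma<1/3$. Then (3.10) shows that $S_q$ is not selected.

Consequently, if $S_q$ with $q\in\{1,2\}$ is selected, then $z\in U_i$ for some $i\equiv q$. The terms of $\Psi_q$ with larger index have zero gradient at $z$, and those with smaller index have coefficients $o(\mu_i)$. Since $\nabla^2\Psi_q=o(1)$ on compact sets, we obtain uniformly

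$$\exp_z^{-1}\Phi_q(z)=-\mu_i\big(\nabla f_i(z)+o(1)\big).$$

The projection $z^+$ of the next iterate lies on the segment from $z$ to $\Phi_q(z)$. By (b), the estimates (3.9) apply, with $\ell=O(\mu_i)$. If $S_3$ is selected, then $z^+=z$.

*Step 5. The orbit.* Write $\eta_n=(z_n,s_n)$, with $\eta_0=(\Lambda(3/2),0)$. Let $n_*$ be the first index with $\tau(z_n)\ge N+3/4$. By Step 4 and induction,

$$\pi(z_n)\le\frac{C_1\theta}{c_1}\Big(\tau(z_n)-\frac32\Big)\quad\text{and}\quad z_n\in V\qquad(n\le n_*).$$

The index $n_*$ is finite. Otherwise (3.10) would give $r(\eta_n)\ge\zeta_1/3$ for all $n$, contrary to Theorem 3.1. By (3.10),

$$r(\eta_{n_*})\ge\zeta_N/3\ge c\,\varepsilon^{2^{-N}}.$$

While $\tau(z_n)<7/4$, the point $z_n$ lies in no $U_i$ with $i\ge2$. During that time $\tau$ increases by $O(\varepsilon)$ per step, so $n_*\ge c/\varepsilon$.

Letting $\varepsilon\to0$ gives $\gamma_3(\mathcal E)\le2^{-N}$. For $m>3$, repeat one of the mappings. □

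**Corollary 3.4.** *Suppose $k\ge3$, $m\ge3$, and $\mathcal E$ is a ball of radius $R>0$ in dimension $k$ and constant curvature $-\kappa\le0$. Then, with absolute constants $c,C>0$,*

$$c\Big(k+\frac{k\sqrt\kappa R}{\log k}\Big)\le\log_2\frac1{\gamma_m(\mathcal E)}\le L(\mathcal E)\le C\Big(k+\frac{k\sqrt\kappa R}{\log k}\Big).$$

*Proof.* The last two inequalities are Theorems 3.1 and 3.2. For the first, we use Theorem 3.3 and the examples of the next section. Examples 4.1 and 4.2 give

$$\log_2(1/\gamma_m(\mathcal E))\ge\max\{1,(k-14)/4\}\ge k/18.$$

This suffices if $\sqrt\kappa R<414$. Otherwise, Example 4.3 also gives $\log_2(1/\gamma_m(\mathcal E))\ge ck\sqrt\kappa R/\log k$. □

## 4. Examples

We first recall the standard slow rotation.

**Example 4.1.** *Every ball in $\mathbb R^k$ or $\mathbb H^k$, $k\ge2$, has $\gamma_m(\mathcal E)\le1/2$.*

Use Euclidean or Klein coordinates centred at $p$. Geodesics are chords, and $d$ dominates the coordinate distance. Let all mappings equal the rotation by $\alpha=n^{-1/2}$ in one coordinate plane, and fix $\eta_0\ne p$ in that plane. Then

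$$r(\eta_n)\ge2|\eta_0|\cos^n(\alpha/2)\sin(\alpha/2)\ge cn^{-1/2}.$$

Our tracks use a spiral along successive quarter circles, a device that appears in Hundal's example [8]. Fix a smooth nondecreasing function $\psi$ on $[0,1]$, equal to $0$ near $0$ and to $\pi/2$ near $1$, with $\psi'\le2$. Let $P\ge10$, and index an orthonormal basis $(e_j)$ of $\mathbb R^P$ modulo $P$. For $0<\omega\le1$, put

$$v(u)=\cos\psi(u-j)\,e_j+\sin\psi(u-j)\,e_{j+1}\quad(j\le u\le j+1),\qquad\xi(u)=e^{-\omega u}v(u).$$

The curve $\xi$ is smooth and regular, and $|\xi'|\le3|\xi|$. Define

$$E(u,t)=\partial_u|\xi(u)-\xi(t)|^2=-2\omega e^{-2\omega u}-2e^{-\omega(u+t)}\big(v'(u)-\omega v(u)\big)\cdot v(t).$$

If $2\le u-t\le P-2$, then $v(t)$ is orthogonal to $v(u)$ and $v'(u)$.

If $0<t-u\le P-2$, then $v'(u)\cdot v(t)\ge0$. On the same quarter circle, this product is $\psi'(u-j)\sin(\psi(t-j)-\psi(u-j))$, where $j=\lfloor u\rfloor$. On the later ones, $v(t)$ has nonnegative coordinates and no component along $e_j$, the only direction in which $v'(u)$ can be negative. Therefore

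$$E(u,t)<0\qquad\text{if }2\le u-t\le P-2\ \text{ or }\ 0<t-u\le P-2.\tag{4.1}$$

**Example 4.2.** *For $k\ge15$, every ball in $\mathbb R^k$ or $\mathbb H^k$ contains a track of order $N=\lfloor(k-3)/4\rfloor-2$.*

Take $P=k-1$, $\omega=1$, and $\Lambda(u)=\delta\,\xi(4u)$ with small $\delta>0$. Since $4(N+2)\le P-2$ and $|\xi|$ has negative derivative, (4.1) shows that this is a Euclidean track.

In Poincaré coordinates centred at $p$, the same curve is a hyperbolic track. Indeed, the additional factor $(1-|\Lambda(u)|^2)^{-1}$ in (2.1) is also decreasing.

**Example 4.3.** *For $k\ge3$ and $R\ge414$, a ball of radius $R$ in $\mathbb H^k$ contains a track of order at least $ckR/\log k$, with $c>0$ absolute.*

If $k\ge12$, take $P=k-2$ and $\omega=(\log P)/(P-2)$ above. If $3\le k<12$, take instead $\omega=1$ and $\xi(u)=e^{-u}e_0\in\mathbb R^{k-2}$. In both cases $\omega\le1$ and $\omega\le C(\log k)/k$. Also $E(u,t)<0$ for $u<t\le u+8$.

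We claim that, for $t\le u-2$,

$$|\xi(u)-\xi(t)|\ge\tfrac12|\xi(t)|,\qquad E(u,t)\le12\omega|\xi(u)-\xi(t)|^2.\tag{4.2}$$

If $k\ge12$ and $u-t\le P-2$, this follows from orthogonality and (4.1). In every other case, $|\xi(u)|\le\min(\omega,\frac12)|\xi(t)|$; for $k\ge12$ this uses $e^{-\omega(P-2)}=1/P$. The first inequality follows at once. The second follows from $E(u,t)\le2|\xi'(u)|\,|\xi(u)-\xi(t)|$ and $|\xi'|\le3|\xi|$.

Represent $M$ as the upper half-space $\mathbb R^{k-2}\times(0,\infty)$, with $p=(0,1)$. For $T=4(N+2)$ and $0\le u\le T$, put

$$y(u)=\tfrac14e^{16\omega u-17\omega T},\qquad X(u)=(\xi(u),y(u)).$$

Then $y(u)\le|\xi(t)|/4$ for all $u,t\in[0,T]$. By (2.1),

$$y(u)y(t)\,\partial_u\phi(X(u),X(t))=E(u,t)-16\omega\big(|\xi(u)-\xi(t)|^2+y(t)^2-y(u)^2\big).$$

For $u<t\le u+8$ this is negative, since $E(u,t)<0$ and $y$ increases. For $t\le u-2$ it is negative by (4.2), since then $y(u)^2\le\frac14|\xi(u)-\xi(t)|^2$. Similarly,

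$$y(u)\,\partial_u\phi(X(u),p)=-2\omega|\xi(u)|^2-16\omega\big(|\xi(u)|^2+1-y(u)^2\big)<0.$$

Thus $\Lambda(u)=X(4u)$ satisfies (T1) and (T2).

Its farthest point from $p$ is $X(0)$, and $2\cosh d(p,X(0))\le3/y(0)$. Hence the curve lies in the ball of radius $3+68\omega(N+2)$. We may therefore take

$$N=\Big\lfloor\frac{R-3}{68\omega}\Big\rfloor-2\ge\frac{R}{136\,\omega},$$

which proves the assertion. In particular, by Theorem 3.3, a ball of radius $R\ge414$ in $\mathbb H^3$ has $\gamma_3(\mathcal E)\le2^{-R/136}$.
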